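\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\regh}{\widehat{\mathrm{reg}}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Ms}{M_\star}
\newcommand{\wh}{\widehat{w}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\Hel}{D_{\mathrm{H}}^2}
\newcommand{\TV}{D_{\mathrm{TV}}}
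\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax Regret for Contextual MDPs with Few Offline Oracle Calls\\ via Escalating Exploration Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{qian} showed that a stochastic contextual Markov decision process (CMDP) with $H$ layers, $S$ states, $A$ actions and a realizable model class $\cM$ can be learned with regret $\widetilde O(\sqrt{H^7S^4A^3T\log|\cM|})$ from $O(H\log\log T)$ calls to a maximum likelihood oracle. Later algorithms reach the optimal polynomial factors, but they call the oracle in every round and lose logarithmic factors. We give an algorithm with regret $O(\sqrt{HSAT\log(|\cM|/\delta)})$ that makes $O(H\log\log T+H\log(SA))$ calls. The bound has no lower-order term and no hidden logarithm. With only $O(H\log\log T)$ calls, the regret is larger by at most a factor $(SA)^\alpha$, for any fixed $\alpha>0$. We also prove a lower bound that matches up to a universal constant when $|\cM|\ge(HSA)^3$ and $H\ge2\lceil\log_AS\rceil$. The same algorithm solves reward-free exploration to accuracy $\eta$ with $O(HSA\log(|\cM|/\delta)/\eta^2)$ trajectories.
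\end{abstract}

\section{Introduction}

In a contextual Markov decision process (CMDP), each round begins with a context, such as the profile of a user or a patient. The context determines the rewards and transitions of an $H$-layer MDP with $S$ states and $A$ actions \citep{hallak}. Contexts rarely repeat, so the learner has to generalize across them. It is given a class $\cM$ that contains the true CMDP, and it accesses $\cM$ through an offline estimation oracle such as maximum likelihood. Two costs matter: the regret over $T$ rounds, and the number of times the model is refitted.

For contextual bandits both costs can be small at once, as the FALCON algorithm of \citet{falcon} shows. For CMDPs one has had to choose. The LOLIPOP algorithm of \citet{qian} makes $O(H\log\log T)$ oracle calls, but its regret scales with $\sqrt{H^7S^4A^3}$. The best known regret is that of OVI-CMDP \citep{levyb}, which is optimal up to logarithmic factors but makes $2T$ calls. This leaves a question:
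\textit{Can the minimax regret of stochastic CMDPs be attained with a number of offline oracle calls that is doubly logarithmic in $T$?}

\begin{table}[t]
\centering\small
\caption{Guarantees for a finite realizable class, with returns in $[0,1]$, $S$ states per layer and constant confidence. The bounds of Levy et al.\ are converted to this normalization; see Section~\ref{sec:related}.}
\label{tab}
\begin{tabular}{lll}
\toprule
 & Regret & Oracle calls\\
\midrule
LOLIPOP \citep{qian} & $\widetilde O(\sqrt{H^7S^4A^3T\log|\cM|})$ & $O(H\log\log T)$\\
OPO-CMDP \citep{levya} & $\widetilde O(\sqrt{H^7SAT\log|\cM|})$ & $O(T)$\\
OVI-CMDP \citep{levyb} & $O(\sqrt{HSAT\log T\log(T|\cM|)})$ & $O(T)$\\
\textbf{Theorem~\ref{thm:known}} & $O(\sqrt{HSAT\log|\cM|})$ & $O(H\log\log T+H\log(SA))$\\
\textbf{Theorem~\ref{thm:known}}, fixed $\alpha>0$ & $O((SA)^\alpha\sqrt{HSAT\log|\cM|})$ & $O(H\log\log T)$\\
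\midrule
Lower bound \citep{levyb} & $\Omega(\sqrt{HSAT\log|\cM|/\log(HSA)})$ & any\\
\textbf{Theorem~\ref{thm:lower}} & $\Omega(\sqrt{HSAT\log|\cM|})$ & any\\
\bottomrule
\end{tabular}
\end{table}

We show that it can, and we determine the minimax regret up to a constant (Table~\ref{tab}). The main difficulty is that the oracle is accurate only on average over contexts. At a given context, the estimated model may predict visits that never take place, and a learner that seldom refits is slow to notice. Our algorithm deals with this in three ways.
(1) It trusts a state-action pair once the pair has a large estimated count. We show that the count-weighted errors of all trusted pairs, \emph{summed over the layers}, are bounded by the trajectory-level error with no factor of $H$. This gives each policy a computable \emph{price}, which controls both its estimated regret and the error in its predicted visits.
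(2) It explores all layers together, and gives each under-visited pair a \emph{quota} of predicted visits. The quota grows geometrically each time it is met. As a result, a fixed trajectory can be obstructed during only $O(H\log(SA))$ refits, while the total of all predicted visits stays bounded.
(3) Its epoch schedule makes the regret of the early epochs geometrically small. This removes the usual $\log\log T$ factor from the regret, and makes the term $H\log(SA)$ additive in the number of calls.

The algorithm also applies to reward-free exploration. There it reduces the factor $H^7S^4A^3$ in the sample complexity of \citet{qian} to $HSA$, at the cost of somewhat more oracle calls.

\section{Preliminaries}

\subsection{Problem Setup}

We work in the model of \citet{qian}. Let $\mathcal C$, $\mathcal S$ and $\mathcal A$ be the context, state and action spaces, with $|\mathcal S|=S$ and $|\mathcal A|=A\ge2$. We call $x=(h,s,a)\in\cX:=[H]\times\mathcal S\times\mathcal A$ a \emph{triple} and write $K:=|\cX|=HSA$. A model $M$ assigns to each triple $x$ and context $c$ a law $M(x;c)$ of the reward, which lies in $[0,1]$, and the next state. Every trajectory starts at a fixed state $s^1$, and the state after layer $H$ is a dummy. Let $\Pi$ be the set of randomized non-stationary Markov policies. We write $M(\pi,c)$ for the law of the trajectory of $\pi\in\Pi$, rewards included, and $V_M(\pi,c)$ for its expected total reward.

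\begin{assumption}[Realizability]
The learner is given a finite class $\cM$ that contains the true model $\Ms$. In each model of $\cM$, the total reward lies in $[0,1]$ almost surely, for every policy and context.
\end{assumption}

In round $t$ the learner fixes a kernel $p_t:\mathcal C\to\Delta(\Pi)$ based on the past. A context $c_t$ is drawn independently from an unknown distribution $\cD$. The learner then draws $\pi_t\sim p_t(c_t)$ and observes a trajectory from $\Ms(\pi_t,c_t)$. Its regret is
\[
\Reg(T):=\sum_{t=1}^T\E_{c\sim\cD,\,\pi\sim p_t(c)}[\reg(\pi,c)],
\qquad
\reg(\pi,c):=\max_{\pi'\in\Pi}V_{\Ms}(\pi',c)-V_{\Ms}(\pi,c).
\]

\subsection{Offline Density Estimation Oracles}

Let $\Hel(P,Q):=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. When called after $n$ rounds, the maximum likelihood (MLE) oracle returns a model $\Mh^{(n)}\in\cM$ that maximizes the likelihood of the $n$ observed trajectories. Define
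\[
\cE:=\sup_{n\ge0}\ \sum_{t=1}^n\E_{c\sim\cD,\,\pi\sim p_t(c)}\Big[\Hel\big(\Mh^{(n)}(\pi,c),\Ms(\pi,c)\big)\Big].
\]
We use the oracle only through the following standard bound, proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:mle}
For every learner and every $u\ge0$, we have $\bP(\cE>\log|\cM|+u)\le e^{-u}$.
\end{lemma}

\paragraph{Additional notation.} Fix $\delta\in(0,1/2]$. Set $L:=\log(|\cM|/\delta)$ and $\omega:=\max\{1,\cE/L\}$. By Lemma~\ref{lem:mle},
\begin{equation}\label{eq:omega}
\bP(\omega=1)\ge1-\delta
\qquad\text{and}\qquad
\E[\omega]\le1+\delta/L\le2.
\end{equation}
The symbols $\lesssim$ and $O(\cdot)$ hide universal constants only, and $\TV$ is the total variation distance. We write $\E_c$ for the expectation over a fresh context, with the history held fixed. Ties are broken by a fixed rule, and a maximum over the empty set is $0$.

\section{Related Works}\label{sec:related}

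\paragraph{Contextual bandits and contextual MDPs.} The closest works are \citet{qian} and \citet{levyb}. The first extends the epoch structure of \citet{falcon} and the inverse gap weighted policy covers of \citet{dec}, and it introduces trusted occupancy measures. Our refinement step is a policy cover of that kind with a different denominator. \citet{hu} reduce the number of planning calls of this approach in MDPs without contexts.

A second line of work uses counterfactual visit counts and refits in every round \citep{xu,levymansour,levya,levyb}. We take from \citet{levya} the idea of evaluating all past policies in the latest model. \citet{levyb} combine these counts with a per-context Hellinger error for whole and stopped trajectories, and we do the same. Their count-weighted error bound holds one layer at a time, whereas Lemma~\ref{lem:counts} sums over all layers.

\citet{levyb} use a class $\mathcal F$ of mean rewards, fitted by least squares, and a class $\mathcal P$ of dynamics. In our normalization their rewards lie in $[0,1/H]$ and their regret is of order
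\[
\sqrt{HSAT\log T\,\big(\log(T|\mathcal P|/\delta)+H^{-1}\log|\mathcal F|\big)}.
\]
Our results apply to that setting with $\cM=\mathcal F\times\mathcal P$: round each reward at random to $\{0,1/H\}$, preserving its mean, and fit both classes by log loss. We do not recover the factor $H^{-1}$, so their regret bound remains the better one when $\mathcal F$ is much richer than $\mathcal P$.

\paragraph{Exploration with few updates.} For tabular MDPs without contexts, \citet{zhang} obtain near-optimal regret for large $T$ with $O(H+\log\log T)$ batches. Their method estimates each transition from its own visits, which is not possible when contexts do not repeat. Stopping at under-visited pairs and rewarding the stop goes back to R-max \citep{rmax}. Our count of obstructed segments is modeled on blocking-flow arguments for distributed flow problems \citep{akr}.

\paragraph{Lower bounds.} The lower bound of \citet{levyb} loses a factor $\sqrt{\log(HSA)}$. For non-stochastic bandits with expert advice, the corresponding gap was closed by \citet{chase}, following \citet{ito}. We borrow their paired arms with random advice, and place the arms in a tree similar to that of \citet{domingues}. Since we need i.i.d.\ contexts and realizability, we give a direct second-moment proof.

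\section{Main Results and Algorithm}\label{sec:main}

We state the guarantees first and then describe the parts of the algorithm. The lemmas of this section and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:main}. The upper bounds are proved in Appendix~\ref{app:regret}.

\subsection{Main Results}

\paragraph{Overview of Algorithm~\ref{alg}.} The algorithm runs in epochs $m=1,2,\dots$. Its input is a \emph{schedule}: a non-increasing sequence $\rho_m\ge2$ with $\rho_{m+1}^3\ge\rho_m^2$. Epoch $m$ improves the accuracy from $\eps_m$ to $\eps_{m+1}:=\eps_m/\rho_m$, starting from $\eps_1:=1$. Its parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\nu_m:=\frac{10^7\rho_m^3L}{\eps_m},\qquad
\theta_m:=\frac1{1040\rho_m},\qquad
J_m:=\big\lceil2+\log_{\rho_m}(120SA)\big\rceil,\\
R_m:=4HJ_m,\qquad
B_m:=\frac{120\rho_mSA\,\nu_{m+1}}{J_m}.
\end{gathered}
\end{equation}
We have not optimized the constants. The condition on the schedule gives $\nu_{m+1}\ge\nu_m$. The epoch consists of $R_m$ \emph{discovery} segments followed by one \emph{refinement} segment. Each segment begins with one oracle call and uses a single kernel throughout.

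In the next two theorems, $\alpha\in(0,1]$ is arbitrary and $r:=\max\{2,(SA)^{\alpha/6}\}$.

\begin{theorem}\label{thm:known}
Let $T\ge4$ be known. Run Algorithm~\ref{alg} with
\begin{equation}\label{eq:schedule}
\rho_m=\max\big\{r,(\eps_m/\eps_\star)^{1/12}\big\},
\end{equation}
where $\eps_\star=\sqrt{KL/T}$. The algorithm makes $O(H\log\log T+H/\alpha)$ calls to the MLE oracle. With probability at least $1-\delta$, and also in expectation,
\[
\Reg(T)\lesssim(SA)^\alpha\sqrt{HSAT\log(|\cM|/\delta)}.
\]
In particular, $\alpha=1/\log_2(SA)$ gives $\Reg(T)\lesssim\sqrt{HSAT\log(|\cM|/\delta)}$ with $O(H\log\log T+H\log(SA))$ calls.
\end{theorem}

\begin{theorem}\label{thm:unknown}
Run Algorithm~\ref{alg} with $\rho_m=r$, which does not require $T$. With probability at least $1-\delta$, the regret bound of Theorem~\ref{thm:known} holds for all $T\ge4$ simultaneously. The first $T$ rounds use $O(\alpha^{-1}H\log T)$ oracle calls.
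\end{theorem}

For constant $\alpha$, these theorems use the same order of oracle calls as the two main theorems of \citet{qian}. They replace the factor $\sqrt{H^7S^4A^3}$ in those theorems by $\sqrt H(SA)^{1/2+\alpha}$. For $\alpha=1/\log_2(SA)$, no algorithm has a better rate.

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$, $H\ge2\lceil\log_AS\rceil$ and $HSA\ge128$. Let $N\ge(HSA)^3$ and $T\ge HSA\log N$. There are a context distribution and a class $\cM$ with $|\cM|\le N$ such that every learner has
\[
\E[\Reg(T)]\gtrsim\sqrt{HSAT\log N}
\]
for some $\Ms\in\cM$.
\end{theorem}

In this range, the minimax expected regret over classes of size at most $N$ is therefore $\Theta(\sqrt{HSAT\log N})$.

\paragraph{Computational efficiency.} The algorithm accesses $\cM$ only through the oracle and the models it returns. If $k$ calls have been made so far, then a round requires at most $k(K+1)$ linear programs, each with $O(K)$ variables and constraints (Appendix~\ref{app:compute}).

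\begin{algorithm}[t]
\caption{Priced exploration with escalating quotas}\label{alg}
\begin{algorithmic}[1]
\Require schedule $(\rho_m)$, the number $L$, the MLE oracle.
\For{epoch $m=1,2,\dots$}
\State Set $(\rho,\eps,\theta,\nu,J,R,B)$ to their values in epoch $m$, and set $\nu'=\nu_{m+1}$.
\For{segment $k=1,\dots,R+1$}
\State Call the oracle on all past trajectories and obtain $\Mh$.
\State Let $\tau=\lceil B/(\theta\eps)\rceil$ if $k\le R$, and $\tau=\lceil K\nu'/(\theta\eps)\rceil$ if $k=R+1$.
\For{each of the next $\tau$ rounds}
\State Observe $c$. Recompute at $c$ the plans and credits of all earlier segments.
\State Compute $\wh$ and $U$ from \eqref{eq:counts}. They determine $\Gamma$ (Definition~\ref{def:price}).
\State Compute the plan $\{(\pi_i,n_i)\}$ by \textsc{Discover} if $k\le R$, and by \textsc{Refine} otherwise.
\State Play $\pi_i$ with probability $n_i/\tau$, and otherwise an optimal policy of $\Mh$ at $c$.
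\EndFor
\EndFor
\EndFor
\Statex
\Procedure{Discover}{}
\State Let $q(x)$ be the total credit of $x$, at this context, in the earlier segments of the epoch.
\State The \emph{targets} are the triples with $\wh(x)<9\nu'$. The \emph{quota} of $x$ is $\ell(x)=\nu'+\rho\,q(x)$.
\State Start with an empty plan and \emph{credit} $u\equiv0$.
\While{$\sum_xu(x)<B$}
\State Let $O=\{\text{targets }x:u(x)<\ell(x)\}$ and $Z=U\cup O$.
\State Choose $\pi\in\argmax_{\pi'\in\Pi}\dhat_Z(O;\pi')/\Gamma_Z(\pi')$. If the maximum is below $\theta$, \textbf{break}.\label{line:break}
\State Add $n\,\dhat_Z(x;\pi)$ to $u(x)$ for all $x\in O$, with the largest real $n$ keeping $u\le\ell$ and $\sum_xu(x)\le B$.
\State Append $(\pi,n)$ to the plan.
\EndWhile
\EndProcedure
\Statex
\Procedure{Refine}{}
\For{$x\in\cX$}
\State Choose $\pi_x\in\argmax_{\pi\in\Pi}\dhat_U(x;\pi)/\Gamma_U(\pi)$ and let $n_x=\nu'/(\theta\,\Gamma_U(\pi_x))$.
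\State Append $(\pi_x,n_x)$ to the plan.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Detailed Construction and Guarantees of Each Component}

Throughout this subsection we fix the history, an epoch and a context $c$, and we drop $m$ and $c$ from the notation. All the statements are deterministic. The context need not have been observed, since the kernels $p_t$ are defined at every context.

\paragraph{Counts and trust.} Consider a segment with estimate $\Mh$. Let $d(x;\pi)$ and $\dhat(x;\pi)$ be the probabilities that $\pi$ visits $x$ under $\Ms$ and $\Mh$. With sums over all rounds $t$ before the segment, define the true counts, the estimated counts and the set of \emph{untrusted} triples:
\begin{equation}\label{eq:counts}
w(x):=\sum_t\E_{\pi\sim p_t}[d(x;\pi)],\qquad
\wh(x):=\sum_t\E_{\pi\sim p_t}[\dhat(x;\pi)],\qquad
U:=\{x:\wh(x)<\nu\}.
\end{equation}
The relative error of the oracle at this context is
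\[
b:=\frac1\nu\sum_t\E_{\pi\sim p_t}\big[\Hel(\Mh(\pi),\Ms(\pi))\big].
\]
The learner does not know $b$, but $\E_c[b]\le\omega L/\nu$. We call the segment \emph{accurate} if $b\le1/8$. Write $D(x):=\Hel(\Mh(x),\Ms(x))$.

\begin{lemma}\label{lem:counts}
In an accurate segment, $w\le2\wh+\nu/2$ and $\wh\le2w+\nu/2$ pointwise, and
\[
\sum_{x\notin U}\wh(x)D(x)\le8b\nu.
\]
\end{lemma}

\paragraph{The price of a policy.} For $Z\subseteq\cX$, the trajectory \emph{stopped at $Z$} ends at its first triple in $Z$, before the reward and next state of that triple are revealed. If there is no such triple, it is the whole trajectory. Let $M^Z(\pi)$ be its law. Let $d_Z(x;\pi)$ and $\dhat_Z(x;\pi)$ be the probabilities that it contains $x$ under $\Ms$ and $\Mh$. For $O\subseteq Z$, the sum $d_Z(O;\pi):=\sum_{x\in O}d_Z(x;\pi)$ is the probability of stopping in $O$, and likewise for $\dhat_Z$.

Let $\widehat V^h$ and $\widehat Q^h$ be the optimal value functions of $\Mh$. Put $g(h,s,a):=\widehat V^h(s)-\widehat Q^h(s,a)\ge0$ and $\regh(\pi):=\widehat V^1(s^1)-V_{\Mh}(\pi)$.

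\begin{definition}\label{def:price}
For $Z\supseteq U$, the \textbf{load} and the \textbf{price} of $\pi$ are
\[
\psi_Z(\pi):=\nu\max_{x\notin Z}\frac{\dhat_Z(x;\pi)}{\wh(x)},\qquad
\Gamma_Z(\pi):=\eps+\sum_{x\notin Z}\dhat_Z(x;\pi)g(x)+\dhat_Z(Z;\pi)+\psi_Z(\pi).
\]
\end{definition}

The four terms of the price charge for using a round, for estimated regret before the stop, for what happens after the stop, and for relying on triples with small counts. Note that $\psi_Z\le\min\{1,\Gamma_Z\}$.

\begin{lemma}\label{lem:price}
Let $Z\supseteq U$ and $\pi\in\Pi$. Then
\begin{equation}\label{eq:gap}
\sum_{x\notin Z}\dhat_Z(x;\pi)g(x)\le\regh(\pi)\le\Gamma_Z(\pi).
\end{equation}
If the segment is accurate, then $\Hel(\Mh^Z(\pi),\Ms^Z(\pi))\le48b\,\psi_Z(\pi)$. In that case, if $P$ and $Q$ are these two laws in either order and $E_1,E_2,\dots$ are disjoint events, then
\begin{equation}\label{eq:transfer}
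\sum_i\big(P(E_i)-2Q(E_i)\big)_+\le192\,b\,\min\{1,\Gamma_Z(\pi)\}.
\end{equation}
\end{lemma}

Let $Z_i$ be the stopping set in force when $\pi_i$ enters the plan. In a refinement segment, $Z_i=U$.

\begin{lemma}\label{lem:plan}
\textsc{Discover} ends within $K+1$ iterations, and its plan satisfies $\sum_in_i\Gamma_{Z_i}(\pi_i)\le B/\theta$. In every segment, $\sum_in_i\le\tau$, so the kernel $p$ is well defined, and $\E_{\pi\sim p}[\regh(\pi)]\le\eps$.
\end{lemma}

\paragraph{Coverage.} Each epoch passes the following property on to the next.

\begin{definition}\label{def:cover}
The counts $w$ are \textbf{$(\nu,\xi)$-covering} if, for every $\pi\in\Pi$ and with $\kappa(\pi):=\xi+\reg(\pi)/16$,
\begin{enumerate}
\item[(i)] under $\Ms(\pi)$, the probability of visiting $\{x:w(x)<4\nu\}$ is at most $\kappa(\pi)$;
\item[(ii)] $d(x;\pi)\le\kappa(\pi)\,(1+w(x)/\nu)$ for every $x\in\cX$.
\end{enumerate}
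\end{definition}

The property is trivial for $\xi\ge1$, and it is preserved when $w$ increases. For the rest of this subsection, assume that the counts at the start of the epoch are $(\nu,\xi)$-covering, and put
\[
\Lambda(\pi):=\eps+25\xi+3\,\reg(\pi).
\]

\begin{lemma}\label{lem:accuracy}
In every segment of the epoch and for every $\pi\in\Pi$,
\begin{align}
\TV(\Mh(\pi),\Ms(\pi))&\le\tfrac12\reg(\pi)+8\xi+216b,\label{eq:tv}\\
\reg(\pi)&\le2\,\regh(\pi)+32\xi+864b.\label{eq:reg}
\end{align}
If the segment is accurate, then for every $O\subseteq\cX$ and $Z=U\cup O$,
\begin{equation}\label{eq:pricebound}
\Gamma_Z(\pi)\le\dhat_Z(O;\pi)+\Lambda(\pi)+816b.
\end{equation}
\end{lemma}

\paragraph{Discovery and refinement.} We now index quantities by the segment $k$. Thus $w_k$ is the true count before segment $k$, and $w_{R+2}$ is the true count at the end of the epoch. Let $\bar b:=\frac1R\sum_{k=1}^Rb_k$. A discovery segment \emph{closes} $x$ if the final credit of $x$ equals its quota. The segment is \emph{complete} if its loop ends at line~\ref{line:break}. Otherwise it has awarded total credit exactly $B$.

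\begin{lemma}\label{lem:quota}
Each triple is closed in at most $J$ segments of the epoch. If $\bar b\le\theta/(2304\rho)$, then at least $R/2$ discovery segments are both accurate and complete.
\end{lemma}

Only the average error $\bar b$ enters this lemma. That matters because the oracle may fail at different contexts in different segments, and requiring every segment to be accurate would cost a factor of $R$. The last two lemmas lead to conditions (i) and (ii) at the next threshold $\nu'$.

\begin{lemma}\label{lem:discover}
If $\bar b\le\theta/(2304\rho)$, then for every $\pi\in\Pi$ the probability under $\Ms(\pi)$ of visiting $\{x:w_{R+1}(x)<4\nu'\}$ is at most $16\theta\Lambda(\pi)+800\bar b$.
\end{lemma}

\begin{lemma}\label{lem:refine}
If $b_{R+1}\le\theta/192$, then for every $\pi\in\Pi$ and $x\in\cX$,
\[
d_{U_{R+1}}(x;\pi)\le\big(4\theta\Lambda(\pi)+200b_{R+1}\big)\big(1+w_{R+2}(x)/\nu'\big).
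\]
\end{lemma}

\section{Regret Analysis}\label{sec:regret}

The components combine into one guarantee per epoch. Full proofs for this section are in Appendix~\ref{app:regret}.

\begin{lemma}\label{lem:epoch}
For every history and every epoch $m$, there is a function $\xi_m:\mathcal C\to[0,\infty)$ with $\E_c[\xi_m(c)]\le\omega\eps_m$ such that, at every context $c$, the counts at the start of epoch $m$ are $(\nu_m,\xi_m(c))$-covering.
\end{lemma}

\paragraph{Proof sketch.} Lemmas~\ref{lem:discover} and~\ref{lem:refine} give coverage at threshold $\nu'$ with a parameter
\[
\xi'\lesssim\theta(\eps+\xi)+(\rho/\theta)(\bar b+b_{R+1}).
\]
If their hypotheses fail at some context, the right side is at least a constant, and coverage there is trivial. The bound is linear in the oracle errors, so it can be averaged over contexts. The choice \eqref{eq:params} makes the average at most $\omega\eps/\rho$.

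By Lemma~\ref{lem:plan} and \eqref{eq:reg}, each round of epoch $m$ then has regret $O(\omega\eps_m)$. The epoch has $O(\rho_m^6KL/\eps_m^2)$ rounds, which leads to a bound for an arbitrary schedule.

\begin{theorem}\label{thm:general}
For every schedule and every history, Algorithm~\ref{alg} satisfies, for all $T$ and all $\bar\eps>0$,
\[
\Reg(T)\lesssim\omega\Big(T\bar\eps+KL\sum_{m:\,\eps_m>\bar\eps}\frac{\rho_m^6}{\eps_m}\Big).
\]
\end{theorem}

\section{Extension: Reward-free Reinforcement Learning for CMDPs}\label{sec:rf}

In reward-free learning \citep{jin}, the learner explores without rewards and must afterwards evaluate policies for any reward function. In the contextual version of \citet{qian}, all models in $\cM$ have zero reward. The goal is a model whose values are within $\eta$ of the true values, on average over contexts, for all context-dependent policies and all rewards with total in $[0,1]$. A bound on the total variation distance between trajectory laws implies this.

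\begin{theorem}\label{thm:rf}
Suppose that all models in $\cM$ have zero reward. Let $\eta\in(0,1/4]$ and $\alpha\in(0,1]$. Run Algorithm~\ref{alg} with schedule \eqref{eq:schedule} and $\eps_\star=\eta/9$. Output the first estimate $\Mh$ of the first epoch with $\eps_m\le\eps_\star$. With probability at least $1-\delta$,
\[
\E_c\Big[\sup_{\pi\in\Pi}\TV\big(\Mh(\pi,c),\Ms(\pi,c)\big)\Big]\le\eta.
\]
The algorithm uses $O((SA)^\alpha HSA\log(|\cM|/\delta)/\eta^2)$ trajectories and $O(H\log\log(1/\eta)+H/\alpha)$ oracle calls.
\end{theorem}

As before, $\alpha=1/\log_2(SA)$ makes the factor $(SA)^\alpha$ a constant. For comparison, \citet{qian} use $O(H^7S^4A^3\log(|\cM|/\delta)/\eta^2)$ trajectories and $O(H)$ calls. The proof is in Appendix~\ref{app:rf}.

\section{Discussion}

We have shown that the minimax regret of stochastic CMDPs is attainable, up to a constant, with $O(H\log\log T+H\log(SA))$ maximum likelihood fits. Three questions remain.

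\paragraph{Fewer calls.} We do not know whether the term $H\log(SA)$ is needed for the exact rate. In our analysis it comes from the last few epochs, where quotas can grow only by a constant factor. We also do not know whether $H\log\log T$ can be replaced by $H+\log\log T$, as it can without contexts \citep{zhang}.

\paragraph{Weaker oracles.} The proofs apply to any oracle with a bound on $\cE$. This is a guarantee on pooled, adaptively collected data, and maximum likelihood satisfies it. The general reduction of \citet{qian} also covers oracles that have a guarantee only on i.i.d.\ data, and ours does not.

\paragraph{Separate classes for rewards and dynamics.} It is open whether the smaller reward term of \citet{levyb} can be obtained with few calls. This seems to require a stronger notion of coverage than Definition~\ref{def:cover}.

\begin{thebibliography}{99}
\bibitem[Awerbuch et al.(2007)]{akr} B. Awerbuch, R. Khandekar, and S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. \emph{SODA}, 2007.
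\bibitem[Brafman and Tennenholtz(2002)]{rmax} R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 2002.
\bibitem[Charnes and Cooper(1962)]{cc} A. Charnes and W. Cooper. Programming with linear fractional functionals. \emph{Naval Research Logistics Quarterly}, 1962.
\bibitem[Chase et al.(2025)]{chase} Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
\bibitem[Domingues et al.(2021)]{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Foster et al.(2021)]{dec} D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et al.(2024)]{oeoe} D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. \emph{NeurIPS}, 2024.
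\bibitem[Hallak et al.(2015)]{hallak} A. Hallak, D. Di Castro, and S. Mannor. Contextual Markov decision processes. arXiv:1502.02259, 2015.
\bibitem[Hu et al.(2026)]{hu} H. Hu, J. Qian, and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.
\bibitem[Ito(2024)]{ito} S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. \emph{NeurIPS}, 2024.
\bibitem[Jacod and Shiryaev(2003)]{js} J. Jacod and A. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.
\bibitem[Jin et al.(2020)]{jin} C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
\bibitem[Levy and Mansour(2023)]{levymansour} O. Levy and Y. Mansour. Optimism in face of a context: Regret guarantees for stochastic contextual MDP. \emph{AAAI}, 2023.
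\bibitem[Levy et al.(2026a)]{levya} O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706, 2026.
\bibitem[Levy et al.(2026b)]{levyb} O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.
\bibitem[Qian et al.(2024)]{qian} J. Qian, H. Hu, and D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. \emph{NeurIPS}, 2024. arXiv:2405.17796.
\bibitem[Simchi-Levi and Xu(2022)]{falcon} D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 2022.
\bibitem[Xu and Zeevi(2020)]{xu} Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.
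\bibitem[Zhang et al.(2022)]{zhang} Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Technical Tools}\label{app:tools}

\subsection{Maximum Likelihood Estimation}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
Fix $M\in\cM$. Let $Y_t(M)$ be the square root of the likelihood ratio of $M$ to $\Ms$ on trajectory $t$, and let $e_t(M):=\E_{c\sim\cD,\pi\sim p_t(c)}[\Hel(M(\pi,c),\Ms(\pi,c))]$. Given the past, $Y_t(M)$ has mean $1-e_t(M)\le\exp(-e_t(M))$. Hence $\prod_{t\le n}Y_t(M)\exp(e_t(M))$ is a nonnegative supermartingale that starts at $1$.

By Ville's inequality and a union bound, with probability at least $1-e^{-u}$ this product is at most $|\cM|e^u$ for all $n$ and $M$. The maximizer of the likelihood has $\prod_{t\le n}Y_t(\Mh^{(n)})\ge1$. On this event, therefore, $\sum_{t\le n}e_t(\Mh^{(n)})\le\log|\cM|+u$ for all $n$.
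\end{proof}

\subsection{Information Theory}

We use the bound $\TV\le\sqrt{2\Hel}$. Integrating $p\le2q+2(\sqrt p-\sqrt q)^2$ also shows that, for disjoint events $E_i$,
\begin{equation}\label{eq:events}
\sum_i\big(P(E_i)-2Q(E_i)\big)_+\le4\Hel(P,Q).
\end{equation}
The upper bound in the next lemma appears with constant $7$ in \citet[Lemma D.2]{oeoe}. The lower bound is of a kind that is classical for Hellinger processes \citep{js}. We include short proofs of both.

\begin{lemma}\label{lem:chain}
Let $P$ and $Q$ be laws of a finite sequence of random variables. Let $D_i$ be the squared Hellinger distance between the two conditional laws of the $i$-th variable given the earlier ones, and let $\Sigma:=\sum_iD_i$. Then
\[
\tfrac14\,\E_P[\min\{1,\Sigma\}]\le\Hel(P,Q)\le6\,\E_P[\Sigma].
\]
\end{lemma}

\begin{proof}
All expectations are under $P$. Let $p_i$ and $q_i$ be the conditional densities, evaluated at the $i$-th variable. Put $Y_i:=\sqrt{q_i/p_i}$ and $W_i:=Y_1\cdots Y_i$, with $W_0=1$, and let $W$ be the full product. Given the past, $Y_i$ has mean $1-D_i$ and $(Y_i-1)^2$ has mean at most $2D_i$. In the same way, $\E[W]=1-\Hel(P,Q)$ and $\E[(W-1)^2]\le2\Hel(P,Q)$.

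\emph{Lower bound.} The process $W_i\exp(D_1+\dots+D_i)$ is a supermartingale, so $\E[W(1+\Sigma)]\le1$. This says that $\E[W\Sigma]\le\Hel(P,Q)$. Since $1\le2W+(W-1)^2$, we have $\min\{1,\Sigma\}\le2W\Sigma+(W-1)^2$. Take expectations.

\emph{Upper bound.} Let $y,z\ge0$. By Taylor's formula in $y$ around $1$,
\[
e^{-zy}-e^{-z}+ze^{-z}(y-1)=(y-1)^2\int_0^1(1-v)z^2e^{-z(1-v+vy)}\,dv\le(y-1)^2(1-ze^{-z}).
\]
The inequality holds because the integral is largest at $y=0$, where it equals $1-e^{-z}-ze^{-z}$. Taking $z=W_{i-1}$ and $y=Y_i$ gives $\E[e^{-W_i}]\le\E[e^{-W_{i-1}}]+2\E[D_i]$. Hence $\E[e^{-W}]\le e^{-1}+2\E[\Sigma]$. By convexity, $\E[e^{-W}]\ge e^{-1}(2-\E[W])=e^{-1}(1+\Hel(P,Q))$. The claim follows since $2e\le6$.
\end{proof}

When one policy is run in $\Mh$ and in $\Ms$, the conditional laws of the actions agree. So $\Sigma$ is the sum of $D(x)$ over the visited triples. For trajectories stopped at $Z$, padded with dummy symbols, it is the sum over the triples visited strictly before the stop.

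\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
Apply \eqref{eq:events} to the event that $x$ is visited, in both directions, and sum over the past rounds. Since $4b\nu\le\nu/2$, this gives the two pointwise bounds.

Let $\mu:=\sum_t\E_{\pi\sim p_t}[\Mh(\pi)]$. This is a finite measure on trajectories, with $\mu(x\text{ is visited})=\wh(x)$. Lemma~\ref{lem:chain} gives $\int\min\{1,\Sigma\}\,d\mu\le4b\nu$. In particular $\mu(\Sigma>1)\le\nu/2$. Every $x\notin U$ has $\wh(x)\ge\nu$, so
\[
\mu(x\text{ is visited and }\Sigma\le1)\ge\wh(x)/2.
\]
Multiplying by $D(x)$ and summing over $x\notin U$,
\[
\sum_{x\notin U}\wh(x)D(x)\le2\int\Sigma\,\mathbf 1\{\Sigma\le1\}\,d\mu\le8b\nu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
By the performance difference identity, $\regh(\pi)$ is the expected sum of $g$ along a trajectory from $\Mh(\pi)$. The triples before the stop contribute $\sum_{x\notin Z}\dhat_Z(x;\pi)g(x)$. Given a stop at $(h,s,a)$, the remaining sum, including that triple, is nonnegative and has conditional mean at most $\widehat V^h(s)$. Moreover $\widehat V^h(s)\le1$, because $s$ is reachable at layer $h$ in $\Mh$, rewards are nonnegative, and total rewards are at most $1$. So the remaining triples contribute between $0$ and $\dhat_Z(Z;\pi)$. This proves \eqref{eq:gap}.

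In an accurate segment, Lemmas~\ref{lem:chain} and~\ref{lem:counts} give
\[
\Hel(\Mh^Z(\pi),\Ms^Z(\pi))\le6\sum_{x\notin Z}\dhat_Z(x;\pi)D(x)\le\frac{6\psi_Z(\pi)}\nu\sum_{x\notin U}\wh(x)D(x)\le48b\,\psi_Z(\pi).
\]
Inequality \eqref{eq:transfer} now follows from \eqref{eq:events}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
An iteration of \textsc{Discover} that does not break has $\dhat_Z(O;\pi)\ge\theta\,\Gamma_Z(\pi)>0$. So $n$ is finite, and the iteration either fills a quota or brings the total credit to $B$. There are thus at most $K+1$ iterations. Such an iteration adds credit $n\dhat_Z(O;\pi)\ge\theta n\Gamma_Z(\pi)$, which gives $\sum_in_i\Gamma_{Z_i}(\pi_i)\le B/\theta$.

For \textsc{Refine} the same sum equals $K\nu'/\theta$. In both cases it is at most $\eps\tau$. The remaining claims follow from $\Gamma_Z\ge\eps$ and $\Gamma_Z\ge\regh$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
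Suppose first that the segment is accurate, and write $\kappa=\kappa(\pi)$. By Lemma~\ref{lem:counts}, $U\subseteq\{w<4\nu\}$. Condition (i) and \eqref{eq:transfer} then give
\begin{equation}\label{eq:exit}
d_U(U;\pi)\le\kappa,\qquad\dhat_U(U;\pi)\le2\kappa+192b.
\end{equation}
For $x\notin U$ we have $\wh(x)\ge\nu$, so $1+w(x)/\nu\le\frac72\,\wh(x)/\nu$ by Lemma~\ref{lem:counts}. Condition (ii) and \eqref{eq:transfer} give $\dhat_U(x;\pi)\le2d(x;\pi)+192b\le(7\kappa+192b)\,\wh(x)/\nu$. Thus
\begin{equation}\label{eq:load}
\psi_U(\pi)\le7\kappa+192b.
\end{equation}
A trajectory that avoids $U$ equals its stopped version. Therefore
\begin{align*}
\TV(\Mh(\pi),\Ms(\pi))
&\le d_U(U;\pi)+\TV(\Mh^U(\pi),\Ms^U(\pi))\\
&\le\kappa+\sqrt{96b\,\psi_U(\pi)}\le\kappa+\psi_U(\pi)+24b\le8\kappa+216b.
\end{align*}
This is \eqref{eq:tv}. If the segment is not accurate, then $216b>1$ and \eqref{eq:tv} is trivial.

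Put $\zeta:=8\xi+216b$, and let $V^\star$ be the true optimal value. By \eqref{eq:tv}, $|V_{\Mh}(\pi)-V_{\Ms}(\pi)|\le\frac12\reg(\pi)+\zeta$. Equivalently,
\[
V^\star-\tfrac32\reg(\pi)-\zeta\le V_{\Mh}(\pi)\le V^\star-\tfrac12\reg(\pi)+\zeta.
\]
Maximizing over $\pi$ shows that $|\widehat V^1(s^1)-V^\star|\le\zeta$. Hence
\begin{equation}\label{eq:twosided}
\tfrac12\reg(\pi)-2\zeta\le\regh(\pi)\le\tfrac32\reg(\pi)+2\zeta.
\end{equation}
The left inequality is \eqref{eq:reg}.

Finally let the segment be accurate and $Z=U\cup O$. Pointwise $\dhat_Z\le\dhat_U$, so $\psi_Z\le\psi_U$ and $\dhat_Z(Z;\pi)\le\dhat_Z(O;\pi)+\dhat_U(U;\pi)$. By \eqref{eq:gap} and \eqref{eq:exit}--\eqref{eq:twosided},
\[
\Gamma_Z(\pi)-\dhat_Z(O;\pi)\le\eps+\tfrac32\reg(\pi)+2\zeta+9\kappa+384b=\eps+25\xi+\tfrac{33}{16}\reg(\pi)+816b.
\]
This proves \eqref{eq:pricebound}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quota}]
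Every quota is at least $\nu'$. After $x$ is closed with quota $\ell$, all its later quotas in the epoch are at least $\rho\ell$. So the $j$-th closing of $x$ requires credit at least $\rho^{j-1}\nu'$ within one segment. That credit is at most $B\le120\rho SA\nu'$, and hence $j\le J$.

For the second claim we bound the total credit. Let $u_k$ be the final credit of segment $k\le R$. Define the \emph{false credit} by
\[
\phi_k(x):=\begin{cases}
\big(u_k(x)-2(w_{k+1}(x)-w_k(x))\big)_+&\text{if segment $k$ is accurate},\\
u_k(x)&\text{otherwise}.
\end{cases}
\]
We claim that
\begin{equation}\label{eq:false}
\sum_x\phi_k(x)\le192\,b_kB/\theta.
\end{equation}
If the segment is not accurate, the left side is at most $B\le8b_kB$. If it is accurate, let $O_i\subseteq Z_i$ be the sets in force when $\pi_i$ enters the plan. Then
\[
u_k(x)=\sum_{i:\,x\in O_i}n_i\dhat_{Z_i}(x;\pi_i),\qquad
w_{k+1}(x)-w_k(x)\ge\sum_in_id_{Z_i}(x;\pi_i).
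\]
For fixed $i$, the events of stopping at the different $x\in O_i$ are disjoint. So \eqref{eq:transfer} and Lemma~\ref{lem:plan} give
\[
\sum_x\phi_k(x)\le\sum_in_i\sum_{x\in O_i}\big(\dhat_{Z_i}(x;\pi_i)-2d_{Z_i}(x;\pi_i)\big)_+\le192b_k\sum_in_i\Gamma_{Z_i}(\pi_i)\le\frac{192b_kB}\theta,
\]
which proves \eqref{eq:false}.

Fix $x$ and let $\Phi(x):=\sum_{k\le R}\phi_k(x)$. We show that
\begin{equation}\label{eq:credit}
\sum_{j\le R}u_j(x)\le\nu'+(1+\rho)\big(38\nu'+\Phi(x)\big)\le60\rho\nu'+\tfrac32\rho\,\Phi(x).
\end{equation}
The second inequality uses only $\rho\ge2$. If $x$ is a target in no accurate segment, then all its credit is false and the first inequality is clear. Otherwise let $k$ be the last accurate discovery segment in which $x$ is a target. By Lemma~\ref{lem:counts}, $w_k(x)\le18\nu'+\nu/2\le19\nu'$. Every segment has $u_j\le2(w_{j+1}-w_j)+\phi_j$, so
\[
q_k(x)=\sum_{j<k}u_j(x)\le38\nu'+\sum_{j<k}\phi_j(x).
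\]
In segment $k$, the quota gives $u_k(x)\le\nu'+\rho q_k(x)$. After segment $k$, the triple receives credit only in inaccurate segments, where $u_j=\phi_j$. Adding these three parts proves \eqref{eq:credit}.

Sum \eqref{eq:credit} over $x$, and use \eqref{eq:false} and $RB=480\rho K\nu'$. The total credit of the epoch is at most
\[
RB\Big(\frac18+\frac{288\rho\bar b}\theta\Big)\le\frac{RB}4.
\]
Each incomplete segment awards credit $B$, so at most $R/4$ segments are incomplete. By Markov's inequality, at most $8\bar bR\le R/4$ are inaccurate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discover}]
Let $\mathcal G$ be the set of accurate and complete discovery segments. For $k\in\mathcal G$, let $O_k$ and $Z_k$ be the sets of the last iteration. By line~\ref{line:break} and \eqref{eq:pricebound}, every $\pi$ satisfies
\[
\dhat_{Z_k}(O_k;\pi)\le\theta\,\Gamma_{Z_k}(\pi)\le\theta\big(\dhat_{Z_k}(O_k;\pi)+\Lambda(\pi)+816b_k\big),
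\]
where the estimated quantities are those of segment $k$. Hence $\dhat_{Z_k}(O_k;\pi)\le2\theta(\Lambda(\pi)+816b_k)$. By \eqref{eq:transfer} and $\theta\le1/2080$,
\begin{equation}\label{eq:open}
d_{Z_k}(O_k;\pi)\le4\theta\Lambda(\pi)+200b_k.
\end{equation}

Now fix any trajectory that contains a triple $x$ with $w_{R+1}(x)<4\nu'$. By Lemma~\ref{lem:quota}, at most $HJ=R/4$ segments close one of its $H$ triples. So at least $R/4$ segments in $\mathcal G$ close none of them. Let $k$ be such a segment. Every target on the trajectory then belongs to $O_k$.

The triple $x$ is a target, because $\wh_k(x)\le2w_k(x)+\nu/2<9\nu'$. So the trajectory meets $Z_k$. Every element of $Z_k=U_k\cup O_k$ is a target, because $\nu\le\nu'$. Hence the first triple of the trajectory in $Z_k$ lies in $O_k$. We have shown that, for every trajectory,
\[
\frac R4\,\mathbf 1\big\{\text{it visits }\{w_{R+1}<4\nu'\}\big\}\le\sum_{k\in\mathcal G}\mathbf 1\big\{\text{its first triple in $Z_k$ exists and lies in }O_k\big\}.
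\]
Take expectations under $\Ms(\pi)$ and apply \eqref{eq:open}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Write $b=b_{R+1}$, $U=U_{R+1}$ and $w'=w_{R+2}$. The segment is accurate. By \eqref{eq:transfer} and $n_x\Gamma_U(\pi_x)=\nu'/\theta$,
\[
n_x\dhat_U(x;\pi_x)\le2n_xd(x;\pi_x)+192b\nu'/\theta\le2w'(x)+\nu'.
\]
By the choice of $\pi_x$, every $\pi$ satisfies
\[
\frac{\dhat_U(x;\pi)}{\Gamma_U(\pi)}\le\frac{\dhat_U(x;\pi_x)}{\Gamma_U(\pi_x)}=\frac\theta{\nu'}\,n_x\dhat_U(x;\pi_x)\le2\theta\Big(1+\frac{w'(x)}{\nu'}\Big).
\]
Inequality \eqref{eq:pricebound} with $O=\emptyset$ gives $\Gamma_U(\pi)\le\Lambda(\pi)+816b$. Applying \eqref{eq:transfer} once more,
\[
d_U(x;\pi)\le4\theta\big(\Lambda(\pi)+816b\big)\big(1+w'(x)/\nu'\big)+192b.
\]
The claim follows since $4\cdot816\,\theta\le8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The notation in this proof is local to it.

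\emph{Construction.} All models have the same deterministic transitions. One state is absorbing and yields no reward. The other $S-1$ states, which include $s^1$, are \emph{live}. The first $h_0=\lceil\log_AS\rceil$ layers form a tree without rewards, through which every live state can be reached at layer $h_0+1$. At a live state in a later layer, the first action stays at that state and yields no reward. Every other action is an \emph{exit}, which yields a Bernoulli reward and leads to the absorbing state. A trajectory uses at most one exit, so its total reward lies in $[0,1]$.

There are $(H-h_0)(S-1)(A-1)\ge K/8$ exits. Let $G=\lfloor K/16\rfloor\ge8$, and label $2G$ of the exits by $(j,\sigma)\in[G]\times\{\pm1\}$. Let $n=\lfloor N/G\rfloor$, so that $n\ge N^{2/3}\ge G^2$. Contexts are uniform on $\{\pm1\}^n$. Set
\[
k=\lceil4T/G\rceil,\qquad\Delta^2=\frac{\log n}{4k}.
\]
Since $T\ge K\log N$, we have $\Delta<1$. For $(j,i)\in[G]\times[n]$, the model $M_{j,i}$ gives the two exits $(j,\sigma)$ the mean $(1+\Delta\sigma c_i)/2$ at context $c$, and gives every other exit the mean $1/2$. These $Gn\le N$ models form $\cM$.

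Fix a learner, and let $\bP_{j,i}$ be the law of the interaction under $M_{j,i}$. Let $\bP_0$ be the law when all exits have mean $1/2$. Let $T_j$ be the number of rounds that use an exit of pair $j$. Choose $j$ with $\E_0[T_j]\le T/G$. The event $E=\{T_j\ge k\}$ then has $\bP_0(E)\le1/4$.

\emph{Second moment.} Let $I_t$ indicate that round $t$ is one of the first $k$ rounds that use pair $j$. In such a round, let $\sigma_t$ be the sign of the exit, and let $y_t\in\{\pm1\}$ be twice the reward minus one. In other rounds put $\sigma_t=y_t=0$. Define
\[
W_{t,i}=\prod_{s\le t}(1+\Delta I_sy_s\sigma_sc_{s,i}),\qquad\overline W_t=\frac1n\sum_{i=1}^nW_{t,i}.
\]
Then $W_{T,i}$ is the density, with respect to $\bP_0$, of the process that follows $M_{j,i}$ through the $k$-th use of pair $j$ and has all means equal to $1/2$ afterwards. The event $E$ is decided by that time, so $\bP_{j,i}(E)=\E_0[W_{T,i}\mathbf 1_E]$.

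Under $\bP_0$, when $I_t=1$ the sign $y_t$ is uniform given everything before it. So $W_{t,i}$ and $W_{t,i}^2(1+\Delta^2)^{-\sum_{s\le t}I_s}$ are martingales, and $\E_0[W_{t,i}^2]\le e^{\Delta^2k}=n^{1/4}$. The increments of $\overline W$ are orthogonal. Bounding $I_t$ by $1$, and using that the coordinates of $c_t$ are independent signs, independent of the past, we get
\[
\E_0[(\overline W_T-1)^2]\le\Delta^2\sum_{t=1}^T\E_0\Big[\Big(\frac1n\sum_iW_{t-1,i}\,c_{t,i}\Big)^2\Big]\le\frac{\Delta^2T}{n^{3/4}}\le\frac{G\log n}{16\,n^{3/4}}\le\frac{\log n}{16\,n^{1/4}}\le\frac14.
\]
By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_i\bP_{j,i}(E)=\E_0[\overline W_T\mathbf 1_E]\le\bP_0(E)+\sqrt{\bP_0(E)/4}\le\frac12.
\]

\emph{Regret.} Choose $i$ with $\bP_{j,i}(E)\le1/2$. In $M_{j,i}$ the optimal value is $(1+\Delta)/2$ at every context, and a round that does not use pair $j$ has mean reward at most $1/2$. Outside $E$ we have $T_j\le4T/G\le T/2$. Hence
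\[
\E_{j,i}[\Reg(T)]\ge\frac\Delta2\,\E_{j,i}[T-T_j]\ge\frac{\Delta T}8.
\]
Since $k\le5T/G$, we have $\Delta T\ge\sqrt{GT\log(n)/20}\gtrsim\sqrt{KT\log N}$.
\end{proof}

\section{Proofs from Section~\ref{sec:regret}}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We use induction on $m$, starting from $\xi_1\equiv1$. Given $\xi=\xi_m(c)$, define $\xi'=\xi_{m+1}(c)$ by
\[
\xi':=20\theta\eps+500\theta\xi+\frac{2304\rho}\theta\,(\bar b+b_{R+1}),
\]
where the quantities on the right are those of epoch $m$ at context $c$. We show that $w_{R+2}$ is $(\nu',\xi')$-covering.

This is trivial if $\xi'\ge1$. Otherwise $\bar b$ and $b_{R+1}$ are at most $\theta/(2304\rho)$, so Lemmas~\ref{lem:discover} and~\ref{lem:refine} apply. Since $60\theta\le1/16$,
\begin{equation}\label{eq:newkappa}
20\theta\Lambda(\pi)+800\bar b+200b_{R+1}\le\xi'+\reg(\pi)/16.
\end{equation}
Condition (i) follows from Lemma~\ref{lem:discover}, \eqref{eq:newkappa} and $w_{R+2}\ge w_{R+1}$.

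For condition (ii), let $U=U_{R+1}$. The refinement segment is accurate, so $U\subseteq\{w_{R+1}<4\nu'\}$ by Lemma~\ref{lem:counts}. Lemmas~\ref{lem:discover} and~\ref{lem:refine} then give
\[
d(x;\pi)\le d_U(U;\pi)+d_U(x;\pi)\le\big(20\theta\Lambda(\pi)+800\bar b+200b_{R+1}\big)\big(1+w_{R+2}(x)/\nu'\big).
\]
With \eqref{eq:newkappa}, this is (ii).

Every segment has $\E_c[b_k]\le\omega L/\nu$. By the induction hypothesis and \eqref{eq:params},
\[
\E_c[\xi']\le\omega\Big(520\theta\eps+\frac{4608\rho L}{\theta\nu}\Big)=\frac{\omega\eps}\rho\Big(\frac12+\frac{4608\cdot1040}{10^7}\Big)\le\omega\eps_{m+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:reg} and Lemmas~\ref{lem:plan} and~\ref{lem:epoch}, every round $t$ of epoch $m$ satisfies
\[
\E_{c\sim\cD,\,\pi\sim p_t(c)}[\reg(\pi,c)]\le2\eps_m+32\omega\eps_m+864\,\omega L/\nu_m\le35\omega\eps_m.
\]
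So the rounds in epochs with $\eps_m\le\bar\eps$ contribute at most $35\omega T\bar\eps$.

We have $\nu_{m+1}\ge1$ and $J_m\le120SA$, so $B_m\ge1$, and rounding up at most doubles the segment lengths. The length $T_m$ of epoch $m$ therefore satisfies
\begin{equation}\label{eq:length}
\frac{KL}{\eps_m^2}\le T_m\le\frac{2(480\rho_m+1)K\nu_{m+1}}{\theta_m\eps_m}\lesssim\frac{\rho_m^3\rho_{m+1}^3KL}{\eps_m^2}\le\frac{\rho_m^6KL}{\eps_m^2}.
\end{equation}
Each remaining epoch contributes at most $35\omega\eps_mT_m\lesssim\omega KL\rho_m^6/\eps_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Put $v_m:=\eps_m/\eps_\star$, so that $v_{m+1}=v_m/\rho_m\le v_m/2$. The sequence \eqref{eq:schedule} is non-increasing. If $\rho_m=r$, then $\rho_{m+1}=r$. If $\rho_m>r$, then $v_{m+1}=\rho_m^{11}$ and $\rho_{m+1}=\max\{r,\rho_m^{11/12}\}$. In both cases $\rho_{m+1}^3\ge\rho_m^2$, so \eqref{eq:schedule} is a schedule.

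\emph{Regret.} When $v_m>1$ we have $\rho_m^6\le r^6v_m^{1/2}$. Theorem~\ref{thm:general} with $\bar\eps=\eps_\star$ gives
\[
\Reg(T)\lesssim\omega\sqrt{KLT}\,\Big(1+r^6\sum_{m:\,v_m>1}v_m^{-1/2}\Big).
\]
The sum is at most $\sum_{j\ge0}2^{-j/2}$, and $r^6\le64(SA)^\alpha$. Both regret bounds now follow from \eqref{eq:omega}.

\emph{Oracle calls.} Epoch $m$ makes $4HJ_m+1\lesssim H(1+\log(SA)/\log\rho_m)$ calls. The epochs with $\rho_m>r$ come first, and along them $\log\rho_m$ is multiplied by $11/12$ at each step. Since $v_1\le\sqrt T$ and $r\ge2$, there are $O(\log\log T)$ of them. The sum of $1/\log\rho_m$ over them is at most $12/\log r$.

The first epoch with $\rho_m=r$ has $v_m\le r^{12}$. So after at most $12$ more epochs we have $v_m\le1$, and by \eqref{eq:length} such an epoch has at least $T$ rounds. Thus at most $13$ epochs with $\rho_m=r$ are started. The total number of calls is $O(H\log\log T+H\log(SA)/\log r)$, and $\log(SA)/\log r\le6/\alpha$.
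\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Here $\eps_m=r^{1-m}$, so $\sum_{m:\,\eps_m>\bar\eps}1/\eps_m\le2/\bar\eps$. On the event $\omega=1$, apply Theorem~\ref{thm:general} with $\bar\eps=\sqrt{KL/T}$ for each $T$. This gives $\Reg(T)\lesssim r^6\sqrt{KLT}$. By \eqref{eq:length}, the first $T$ rounds meet $O(\log T)$ epochs. Each of them makes $O(H/\alpha)$ calls.
\end{proof}

\section{Proofs from Section~\ref{sec:rf}}\label{app:rf}

\begin{proof}[Proof of Theorem~\ref{thm:rf}]
All rewards vanish, so $\reg\equiv0$. Let $m$ be the first epoch with $\eps_m\le\eps_\star$. On the event $\omega=1$, inequality \eqref{eq:tv} and Lemma~\ref{lem:epoch} give
\[
\E_c\Big[\sup_\pi\TV(\Mh(\pi,c),\Ms(\pi,c))\Big]\le8\eps_m+216L/\nu_m\le9\eps_m\le\eta.
\]
Put $v_j=\eps_j/\eps_\star$. By \eqref{eq:length}, the number of trajectories is
\[
\sum_{j<m}T_j\lesssim\frac{r^6KL}{\eps_\star^2}\sum_{j<m}v_j^{-3/2}\lesssim\frac{(SA)^\alpha KL}{\eta^2}.
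\]
The calls are counted as in the proof of Theorem~\ref{thm:known}, with $v_1=9/\eta$.
\end{proof}

\section{Computation}\label{app:compute}

Fix a segment, a context and a set $Z\supseteq U$. Let $\widehat P$ be the transition kernel of $\Mh$. The gaps $g$ and the counts $\wh$ are computed by dynamic programming. As $\pi$ ranges over $\Pi$, the vectors $f=\dhat_Z(\cdot\,;\pi)$ are exactly the nonnegative solutions of
\[
\sum_af(1,s,a)=\mathbf 1\{s=s^1\},\qquad
\sum_af(h+1,s,a)=\sum_{x\notin Z\text{ in layer }h}f(x)\widehat P(s\mid x),
\]
for all $s\in\mathcal S$ and $h<H$. A solution is realized by the policy with $\pi^h(a\mid s)\propto f(h,s,a)$, defined arbitrarily at states with no flow.

Add a variable $z\in[0,1]$ and the constraints $\nu f(x)\le z\,\wh(x)$ for $x\notin Z$. Each maximization in Algorithm~\ref{alg} then takes the form
\[
\max_{f,z}\ \frac{\sum_{x\in Y}f(x)}{\eps+\sum_{x\notin Z}f(x)g(x)+\sum_{x\in Z}f(x)+z},
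\]
where $Y$ is either $O$ or a single triple. The feasible set is a bounded polytope and the denominator is at least $\eps$. The transformation of \citet{cc} turns this problem into one linear program with $O(K)$ variables and constraints.

By Lemma~\ref{lem:plan}, a plan needs at most $K+1$ such programs. The plan of a segment at context $c$ depends only on the stored estimate of that segment and on the earlier plans and credits at $c$. So if $k$ segments have started, their plans at $c$ can be computed in order, with at most $k(K+1)$ linear programs and no further oracle call.

\end{document}
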